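# A short proof of Kato's bound for the innovation density estimator in nonlinear autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato (2009) bounded the supremum distance, over the whole line, between the kernel density estimator built from the residuals of a nonlinear autoregression and the one built from the true innovations. We give a short, self-contained proof of his bound by means of one supermartingale. It uses no blocking, symmetrization, covering or truncation. We assume a stationary process, a $\sqrt n$-consistent estimator of an interior parameter, and an autoregression function that is locally Lipschitz in the parameter with an integrable constant. His conditions on the density (bounded and Hölder), the kernel (a Lipschitz density with $\int|vK'(v)|dv<\infty$) and the bandwidth are unchanged, and mixing is not needed. The Lipschitz condition is taken in the two-point form that Kato's proof uses. A counterexample shows that the theorem is false under the one-point form printed in his paper.

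*Key words:* density estimation; nonlinear autoregressive model; residuals; supermartingale.
*AMS subject classifications:* 62G07, 62M10, 60G42.
*Running headline:* A short proof of Kato's bound.

## 1 Introduction

We consider the nonlinear autoregression

$$X_t=m(\mathbf X_{t-1};\boldsymbol\theta)+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}),\quad t\in\mathbb Z. \tag{1.1}$$

The unknown parameter $\boldsymbol\theta$ lies in a Borel set $\Theta\subset\mathbb R^q$. The innovations $e_t$ are iid with density $f$, and each $e_t$ is independent of $\mathcal F_{t-1}=\sigma(X_i:i\le t-1)$. An estimator $\hat{\boldsymbol\theta}$ computed from $X_{1-p},\dots,X_n$ gives residuals $\hat e_t=X_t-m(\mathbf X_{t-1};\hat{\boldsymbol\theta})$. For a kernel $K$ and a bandwidth $h=h_n>0$, put

$$f_n(u)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{e_t-u}{h}\Big),\qquad \hat f_n(u)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{\hat e_t-u}{h}\Big).$$

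Only $\hat f_n$ can be computed, while the classical theory describes $f_n$. A bound on $\|\hat f_n-f_n\|_\infty$ transfers that theory to $\hat f_n$. Such a bound has to cope with dependent data, an estimator of unspecified form, and a supremum over an unbounded set.

Using Taylor expansions, Liebscher (1999) bounded the difference on compact sets, and Müller et al. (2005) bounded it in weighted $L_1$ norms. The bound on the whole line is Theorem 2.1 of Kato (2009), and we know of no other proof of it. His argument replaces the data by independent blocks, symmetrizes, and places a net on the parameter set. It then combines Hoeffding's inequality with the square root trick and with covering estimates for Vapnik–Červonenkis classes.

Centering by conditional expectations is a familiar alternative to blocking. Koul (1996) uses it for residual empirical processes, and Hilgert & Portier (2009) use it for a recursive estimator of the innovation density. The uniform martingale bounds closest to ours are Lemma 3.3 of Wu (2006) and Theorems 2.1 and 2.2 of Wang & Chan (2014). They apply an exponential inequality on a grid in a growing compact set, and remove the complement by a moment condition. Kato's theorem assumes no moment of the innovations, so that truncation is not available.

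The purpose of this paper is to prove the theorem without any grid. Let $Z_t(u)$ be the martingale part of the difference of the two kernel sums, at a fixed parameter value. For small $s>0$ we follow the single quantity

$$1+\int_{\mathbb R}\{\cosh(sZ_t(u))-1\}\,du .$$

Each summand depends on $e_t$ and $u$ only through $e_t-u$. Consequently, one integral controls both the supremum and the integral over $u$ of its conditional variance, and the displayed quantity becomes a supermartingale after discounting. We integrate it over the parameter and apply Markov's inequality once. This bounds the supremum, because a Lipschitz function that is large at a point is large on a small neighborhood.

The ingredients have known sources. The one-step exponential estimate is the one behind Freedman's (1975) inequality, and hyperbolic cosine supermartingales appear in Pinelis (1994). Integrating a supermartingale over a parameter is the method of mixtures of Robbins & Siegmund (1970). Recovering a supremum from an integral is in the spirit of Garsia et al. (1970) and of Lemma 3.1 in Wu (2006). Averaging over a neighborhood of a data-dependent parameter is a PAC-Bayesian device; see Audibert & Catoni (2011). Our contribution is the combination above and the resulting proof, which invokes no result from these papers or from Kato's.

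Section 2 states the theorem, a refinement and an application. Section 3 discusses the Lipschitz condition through examples, including the counterexample. Section 4 contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$, and $a\wedge b$, $a\vee b$ for the minimum and maximum. Integrals without limits are over $\mathbb R$.

## 2 Main results

### 2.1 Convergence rate

The true value $\boldsymbol\theta$ is fixed. Our conditions are numbered as in Kato (2009).

**(A1)** $\{X_t\}$ is stationary.

**(A2)** $\Theta$ contains a closed ball $B$ of positive radius with center $\boldsymbol\theta$.

**(A3)** $m$ is jointly Borel measurable. For some Borel function $M\ge0$ with $\mathrm E[M(\mathbf X_0)]<\infty$,

$$|m(\mathbf x;\boldsymbol\vartheta)-m(\mathbf x;\boldsymbol\vartheta')|\le M(\mathbf x)\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|\quad\text{for all }\mathbf x\text{ and all }\boldsymbol\vartheta,\boldsymbol\vartheta'\in B. \tag{2.1}$$

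**(A4)** $f$ is bounded, and $|f(u)-f(v)|\le H|u-v|^\lambda$ for all $u,v$, where $H<\infty$ and $\lambda\in(0,1]$.

**(A5)** $K$ is a probability density with a finite Lipschitz constant $L$, and $\int|vK'(v)|dv<\infty$.

**(A6)** $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|=O_p(n^{-1/2})$.

Kato also assumes geometric $\beta$-mixing in (A1) and $\mathrm E[M^2(\mathbf X_0)]<\infty$ in (A3). The theorem below needs neither. Since $B$ may be shrunk, (2.1) is a local condition.

One difference requires comment. Kato prints (2.1) only for $\boldsymbol\vartheta'=\boldsymbol\theta$. However, Step 2 in the proof of his Proposition 4.1 applies it to an arbitrary $\boldsymbol\vartheta$ and a nearby net point $\boldsymbol\vartheta_{n,j}$. Thus (2.1) is the hypothesis under which his theorem is proved. Example 3.3 shows that the theorem is false if the printed condition is read literally. Remark 4.1 gives two other additions to the printed condition, each of which suffices.

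**Theorem 2.1.** *Suppose that (A1)–(A6) hold and that*

$$h_n\to0,\qquad r_n\to\infty,\qquad \frac{n^{3/2}h_n^2}{r_n^2\log n}\to\infty. \tag{2.2}$$

*Then*

$$\|\hat f_n-f_n\|_\infty=o_p(r_n^{-1})+O_p(n^{-1/2}h_n^{\lambda-1}\wedge1).$$

The two terms come from splitting $\hat f_n-f_n$ into a martingale and its compensator, both evaluated at $\hat{\boldsymbol\theta}$. The martingale has conditional variance $O_p(n^{1/2})$ before division by $nh_n$. Uniformity costs a factor $(\log n)^{1/2}$, so its contribution is $O_p\{n^{-3/4}h_n^{-1}(\log n)^{1/2}\}$. The last condition in (2.2) says exactly that this rate is $o(r_n^{-1})$. The compensator is bounded path by path, using the Hölder continuity of $f$.

Under Kato's second moment condition, changing one variance estimate gives a rate for the martingale term that is better when $n^{1/2}h_n\to\infty$.

**Corollary 2.1.** *Suppose that (A1)–(A6) hold, $\mathrm E[M^2(\mathbf X_0)]<\infty$, $h_n\to0$ and $nh_n\to\infty$. Then*

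$$\|\hat f_n-f_n\|_\infty=O_p\Big(\frac{(\log n)^{1/2}}{nh_n^{3/2}}+\frac{\log n}{nh_n}\Big)+O_p(n^{-1/2}h_n^{\lambda-1}\wedge1).$$

For instance, let $\lambda=1$ and $h_n=n^{-a}$. The corollary gives the rate $O_p(n^{-1/2})$ for $0<a<1/3$, whereas Theorem 2.1 gives it for $0<a<1/4$.

### 2.2 Applications

Kato's Propositions 2.1–2.3 concern uniform consistency, asymptotic normality and a Bickel–Rosenblatt statistic. They involve the dependence of the data only through Theorem 2.1, so his derivations apply unchanged under our (A1) and (A3). For asymptotic normality, Corollary 2.1 also relaxes his bandwidth condition $n^{1/2}h_n/\log n\to\infty$.

Assume $\lambda>1/2$, $h_n\to0$ and $nh_n^2/\log n\to\infty$. Multiplied by $(nh_n)^{1/2}$, the three rates in the corollary are at most

$$\Big(\frac{\log n}{nh_n^2}\Big)^{1/2},\qquad \frac{\log n}{(nh_n)^{1/2}},\qquad h_n^{\lambda-1/2},$$

and all three tend to zero. The Lindeberg theorem for the iid average $f_n(u)$ therefore gives the following result.

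**Proposition 2.1.** *Suppose that (A1)–(A6) hold with $\lambda>1/2$ and $\mathrm E[M^2(\mathbf X_0)]<\infty$. If $h_n\to0$ and $nh_n^2/\log n\to\infty$, then for each $u\in\mathbb R$,*

$$(nh_n)^{1/2}\{\hat f_n(u)-\mathrm E[f_n(u)]\}\xrightarrow{d}N\Big(0,\ f(u)\int K^2(v)dv\Big).$$

## 3 Examples

We first check that (2.1) holds in all four models treated by Kato. We then show that its one-point version is not enough.

**Example 3.1** (Linear and threshold models). In a linear autoregression, and in the threshold model $m(x;\boldsymbol\vartheta)=\vartheta_1(x\wedge0)+\vartheta_2(x\vee0)$, the function $m$ is linear in $\boldsymbol\vartheta$. Inequality (2.1) holds with $M(\mathbf x)=\|\mathbf x\|$. For a stationary solution, (A3) therefore holds whenever $\mathrm E|X_0|<\infty$.

**Example 3.2** (EXPAR and log squared ARCH models). Let $m(x;\boldsymbol\vartheta)=\{\vartheta_1+\vartheta_2\exp(-\vartheta_3x^2)\}x$ with $\theta_3>0$. On a small ball $B$, the gradient in $\boldsymbol\vartheta$ is bounded by a multiple of $|x|$, which gives (2.1). For $m(\mathbf x;\boldsymbol\vartheta)=\log\{\vartheta_0+\sum_{j=1}^p\vartheta_j\exp(x_j)\}$ with all $\theta_j>0$, the derivative in $\vartheta_j$ lies in $[0,1/\vartheta_j]$. Hence (2.1) holds on a small ball with $M$ constant.

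**Example 3.3** (Failure under the one-point condition). Take $p=q=1$, $\Theta=[-1,1]$, $\theta=0$ and standard normal innovations. Put $\omega(\vartheta)=\cot(\pi/\vartheta^2)$ where this is defined, and $\omega(\vartheta)=0$ elsewhere. Let

$$m(x;\vartheta)=\vartheta\cos\{x\,\omega(\vartheta)\},\qquad K(v)=(1-|v|)\vee0,\qquad h=n^{-1/5},\qquad r_n=n^{1/2}.$$

Then $X_t=e_t$ is iid and $|m(x;\vartheta)-m(x;0)|\le|\vartheta|$. Kato's printed conditions (A1)–(A5) hold with $M=1$ and $\lambda=1$, and so does (2.2). His conclusion would be $\|\hat f_n-f_n\|_\infty=O_p(n^{-1/2})$ for every $\sqrt n$-consistent estimator.

We use Kronecker's theorem (Hardy & Wright, 1979, Chapter XXIII): if $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, then $\{(yx_1,\dots,yx_n):y\in\mathbb R\}$ is dense modulo $2\pi$. Almost surely, it applies to $X_0,\dots,X_{n-1}$. On $I_n=((n+1)^{-1/2},n^{-1/2})$, the function $\omega$ is continuous and takes every real value. Hence the open set

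$$\{\vartheta\in I_n:\ \operatorname{sgn}(X_t)\cos\{X_{t-1}\omega(\vartheta)\}>1/2\ \text{ for }t=1,\dots,n\}$$

is almost surely nonempty. Let $\hat\theta$ be its first rational point in a fixed enumeration, and let $\hat\theta=0$ if the set is empty. This estimator is measurable and satisfies $|\hat\theta|\le n^{-1/2}$. Almost surely,

$$\hat e_t=e_t-a_t\operatorname{sgn}(e_t),\qquad \tfrac13n^{-1/2}<a_t<n^{-1/2},\quad t=1,\dots,n.$$

Consider the differences $K(\hat e_t/h)-K(e_t/h)$. They equal $a_t/h$ for the $N_1$ indices with $n^{-1/2}\le|e_t|\le h$. They are at least $-n^{-1/2}/h$ for the $N_0$ indices with $|e_t|<n^{-1/2}$, and they are nonnegative for all other indices. The binomial counts satisfy $N_1/(nh)\to2f(0)$ in probability and $N_0=O_p(n^{1/2})=o_p(nh)$. Therefore

$$\hat f_n(0)-f_n(0)\ge\frac{N_1/3-N_0}{n^{3/2}h^2}=\Big\{\frac23f(0)+o_p(1)\Big\}n^{-3/10},$$

which is not $O_p(n^{-1/2})$.

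## 4 Proofs

### 4.1 Proof of Theorem 2.1

Throughout this section (A1)–(A6) are in force, $h=h_n$ and $n\ge2$. By (A5), $|K'|\le L$ almost everywhere and $\int(1+|v|)|K'(v)|dv<\infty$. So $K$ has limits at $\pm\infty$, and they vanish because $K$ is integrable. In particular, $\kappa=\|K\|_\infty<\infty$ and $\int K'(v)dv=0$.

Put

$$\Delta_t(\boldsymbol\vartheta)=m(\mathbf X_{t-1};\boldsymbol\vartheta)-m(\mathbf X_{t-1};\boldsymbol\theta),\qquad \bar M_n=\frac1n\sum_{t=1}^nM(\mathbf X_{t-1}).$$

Then $\Delta_t(\boldsymbol\vartheta)$ is $\mathcal F_{t-1}$-measurable and $\hat e_t=e_t-\Delta_t(\hat{\boldsymbol\theta})$. By (A1) and (A3), $\bar M_n$ has constant finite mean, so $\bar M_n=O_p(1)$.

Next define

$$G(y,a)=K\Big(\frac{y-a}h\Big)-K\Big(\frac yh\Big),\qquad w(a)=\int G^2(y,a)\,dy.$$

We have $|G|\le\kappa$. Writing $G$ as an integral of $K'$ and using Fubini's theorem gives

$$\int|G(y,a)|\,dy\le|a|\int|K'(v)|dv,\qquad\text{and hence}\qquad w(a)\le\kappa|a|\int|K'(v)|dv. \tag{4.1}$$

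For fixed $(u,\boldsymbol\vartheta)$, the variables

$$d_t(u,\boldsymbol\vartheta)=G(e_t-u,\Delta_t(\boldsymbol\vartheta))-\int G(y-u,\Delta_t(\boldsymbol\vartheta))f(y)\,dy$$

are martingale differences bounded by $2\kappa$. Let $Z_t=d_1+\dots+d_t$, with $Z_0=0$, and let $\bar f_n(u)=\mathrm E[f_n(u)]$. Directly from the definitions,

$$\hat f_n(u)-f_n(u)=\frac{Z_n(u,\hat{\boldsymbol\theta})}{nh}+D_n(u),\qquad D_n(u)=\frac1n\sum_{t=1}^n\{\bar f_n(u+\Delta_t(\hat{\boldsymbol\theta}))-\bar f_n(u)\}. \tag{4.2}$$

Propositions 4.1 and 4.2 bound the two terms. The first rests on the following lemma, in which

$$c=1\vee\|f\|_\infty,\qquad V_t(\boldsymbol\vartheta)=c\sum_{i=1}^tw(\Delta_i(\boldsymbol\vartheta)).$$

**Lemma 4.1.** *Let $\boldsymbol\vartheta\in B$ and $0<s\le1/(2\kappa)$, and put*

$$\Phi_t(\boldsymbol\vartheta)=1+\int\{\cosh(sZ_t(u,\boldsymbol\vartheta))-1\}\,du.$$

*Then $\mathrm E[\Phi_n(\boldsymbol\vartheta)\exp\{-s^2V_n(\boldsymbol\vartheta)\}]\le1$.*

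*Proof.* We suppress $\boldsymbol\vartheta$. Let $\mathrm E_{t-1}$ denote integration of $e_t$ against $f$ with the past held fixed; by independence, this is conditional expectation given $\mathcal F_{t-1}$. Put

$$\tau_t(u)=\int G^2(y-u,\Delta_t)f(y)\,dy\ \ge\ \mathrm E_{t-1}[d_t^2(u)].$$

Bounding $f$ by its supremum, and integrating first in $u$, we obtain respectively

$$\sup_u\tau_t(u)\le c\,w(\Delta_t),\qquad \int\tau_t(u)\,du=w(\Delta_t)\le c\,w(\Delta_t). \tag{4.3}$$

Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E_{t-1}[\exp\{\pm sd_t(u)\}]\le1+s^2\tau_t(u)$. Multiply by $\exp\{\pm sZ_{t-1}(u)\}$, average over the two signs and subtract 1. This gives

$$\mathrm E_{t-1}[\cosh(sZ_t(u))-1]\le\{1+s^2\tau_t(u)\}\{\cosh(sZ_{t-1}(u))-1\}+s^2\tau_t(u).$$

Now integrate in $u$. By Tonelli's theorem and (4.3),

$$\mathrm E_{t-1}[\Phi_t]\le1+\{1+cs^2w(\Delta_t)\}(\Phi_{t-1}-1)+cs^2w(\Delta_t)=\{1+cs^2w(\Delta_t)\}\Phi_{t-1}.$$

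Because $1+x\le\exp(x)$ and $V_t$ is $\mathcal F_{t-1}$-measurable, $\Phi_t\exp(-s^2V_t)$ is a nonnegative supermartingale. It starts at 1. □

Let $B_n$ be the closed ball with center $\hat{\boldsymbol\theta}$ and radius $\rho=n^{-2}$. Let $V_n^*$ be the supremum of $V_n$ over $B_n\cap B$, taken as zero if this set is empty.

**Proposition 4.1.** *If $nh\to\infty$ and $V_n^*=O_p(b_n)$ for some positive constants $b_n$, then*

$$\|Z_n(\cdot,\hat{\boldsymbol\theta})\|_\infty=O_p\{(b_n\log n)^{1/2}+\log n\}.$$

*Proof.* Take $s=(\log n/b_n)^{1/2}\wedge(2\kappa)^{-1}$ and set

$$J_n=\int_B\Phi_n(\boldsymbol\vartheta)\exp\{-s^2V_n(\boldsymbol\vartheta)\}\,d\boldsymbol\vartheta.$$

Lemma 4.1 and Tonelli's theorem give $\mathrm E[J_n]\le\operatorname{vol}(B)$. By Markov's inequality and (A6), the event $\{J_n\le n,\ B_n\subset B\}$ has probability tending to one. We argue on this event.

Let $u_0\in\mathbb R$ be arbitrary and put $Q=[u_0,u_0+\rho]\times B_n$. The volume of $Q$ is $\gamma n^{-2q-2}$, where $\gamma$ is the volume of the unit ball of $\mathbb R^q$. Since $\cosh\ge1$ and $\rho\le1$,

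$$\Phi_n(\boldsymbol\vartheta)\ge\int_{u_0}^{u_0+\rho}\cosh(sZ_n(u,\boldsymbol\vartheta))\,du\ge\frac12\int_{u_0}^{u_0+\rho}\exp\{s|Z_n(u,\boldsymbol\vartheta)|\}\,du.$$

Restricting the integral $J_n$ to $B_n$, we find

$$n\ge J_n\ge\frac\gamma2\,n^{-2q-2}\exp\Big\{s\inf_Q|Z_n|-s^2V_n^*\Big\}. \tag{4.4}$$

The function $G$ has Lipschitz constant $2L/h$ in $y$ and $L/h$ in $a$. By (2.1), every $(u,\boldsymbol\vartheta)\in Q$ therefore satisfies

$$|Z_n(u,\boldsymbol\vartheta)-Z_n(u_0,\hat{\boldsymbol\theta})|\le\frac{2L\rho}h\sum_{t=1}^n\{2+M(\mathbf X_{t-1})\}=\frac{2L(2+\bar M_n)}{nh}. \tag{4.5}$$

Taking logarithms in (4.4) and using (4.5) yields

$$|Z_n(u_0,\hat{\boldsymbol\theta})|\le sV_n^*+\frac1s\log\frac{2n^{2q+3}}\gamma+\frac{2L(2+\bar M_n)}{nh}.$$

Neither the event nor the right side depends on $u_0$, so this bounds the supremum over $\mathbb R$. The last term is $o_p(1)$. Finally, the choice of $s$ gives $sb_n\le(b_n\log n)^{1/2}$ and $s^{-1}\log n\le(b_n\log n)^{1/2}+2\kappa\log n$. □

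**Proposition 4.2.** $\|D_n\|_\infty=O_p(n^{-1/2}h^{\lambda-1}\wedge1)$.

*Proof.* We have $\bar f_n(u)=h^{-1}\int K((y-u)/h)f(y)\,dy$. As $K$ is Lipschitz and $f$ is integrable, dominated convergence allows us to differentiate under the integral at every $u$. Using $\int K'(v)dv=0$ and then (A4),

$$|\bar f_n'(u)|=\frac1h\Big|\int K'(v)\{f(u+hv)-f(u)\}\,dv\Big|\le Ch^{\lambda-1},\qquad C=H\int|v|^\lambda|K'(v)|dv<\infty.$$

On the event $\{\hat{\boldsymbol\theta}\in B\}$, whose probability tends to one, it follows that

$$\|D_n\|_\infty\le Ch^{\lambda-1}\bar M_n\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|=O_p(n^{-1/2}h^{\lambda-1}).$$

Also $0\le\bar f_n\le\|f\|_\infty$, so $\|D_n\|_\infty\le\|f\|_\infty$ always. □

*Proof of Theorem 2.1.* Condition (2.2) implies $nh\to\infty$. Every point of $B_n$ lies within $\delta_n=\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|+\rho=O_p(n^{-1/2})$ of $\boldsymbol\theta$. By (4.1) and (2.1),

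$$V_n^*\le\text{const.}\times n\bar M_n\delta_n=O_p(n^{1/2}).$$

Proposition 4.1 with $b_n=n^{1/2}$, followed by (2.2), gives

$$\frac{\|Z_n(\cdot,\hat{\boldsymbol\theta})\|_\infty}{nh}=O_p\Big(\frac{(\log n)^{1/2}}{n^{3/4}h}\Big)=o_p(r_n^{-1}).$$

The theorem now follows from (4.2) and Proposition 4.2. □

**Remark 4.1.** Apart from (4.5), the proof uses (2.1) only with $\boldsymbol\vartheta'=\boldsymbol\theta$. Theorem 2.1 therefore holds under that one-point condition together with either of the following.

(a) For some $\alpha\in(0,1]$, the bound $|m(\mathbf x;\boldsymbol\vartheta)-m(\mathbf x;\boldsymbol\vartheta')|\le M(\mathbf x)\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|^\alpha$ holds on $B$. In this case take $\rho=n^{-2/\alpha}$. The final bound in (4.5) is unchanged, and only the power of $n$ in (4.4) changes.

(b) The estimator takes its values in a deterministic set whose cardinality is polynomial in $n$. In this case define $J_n$ as the average over the points of that set in $B$, and replace $B_n$ by $\{\hat{\boldsymbol\theta}\}$. Then (4.5) involves no change of parameter.

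### 4.2 Proof of Corollary 2.1

Combining $|G(y,a)|\le L|a|/h$ with the first inequality in (4.1) gives $w(a)\le La^2h^{-1}\int|K'(v)|dv$. Hence, with $\delta_n$ as above,

$$V_n^*\le\text{const.}\times\frac{\delta_n^2}h\sum_{t=1}^nM^2(\mathbf X_{t-1})=O_p(h^{-1}).$$

Apply Proposition 4.1 with $b_n=h^{-1}$, and conclude by (4.2) and Proposition 4.2. □
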